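# Exact Conditions for Continuity and Fourier Decay of Polya Tree Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mauldin, Sudderth and Williams gave a necessary condition, and a different sufficient condition, for a Polya tree prior to pick a continuous distribution. For an arbitrary tree, we show that the atomic part of the random distribution, and its absolutely continuous part relative to the predictive distribution, are its restrictions to two explicit nonrandom sets. This gives necessary and sufficient conditions for continuity, discreteness, absolute continuity and singularity. We then treat a stronger form of continuity, the vanishing of the characteristic function at infinity. If the predictive distribution has a density and the partition intervals shrink exponentially, this holds exactly when the mass of the cell at level $n$ is $o(1/n)$ in measure. For symmetric urns which depend only on the level, the criterion becomes an explicit necessary and sufficient condition on the urns. For the binary tree with $c/n$ balls of each color at level $n$, the distribution is continuous and singular for every $c>0$, and its characteristic function vanishes at infinity if and only if $c>6/\pi^2$.

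AMS subject classification. Primary 60G57. Secondary 60G30, 42A38, 62G05.

## 1. Introduction

Place a Polya urn $u(p)$ at each finite sequence $p$ of colors from $E=\{0,\dots,k\}$. Draw a ball from the urn at the root, return it with another of its color, move to the urn which that color indicates, and continue. One pass down the tree produces a point of $E^N$, and repeated passes produce an exchangeable sequence. Mauldin, Sudderth and Williams (1990), referred to below as MSW, identified the de Finetti measure $Q_u$ of this sequence. They showed that a random distribution $\Theta$ with law $Q_u$ can be continuous, which sets these priors apart from Dirichlet processes.

Their Theorem 5.2 reads as follows. Let $\Pi(x;u)$ be the probability that the first pass follows the path $x$, and let $\Pi(x;u^{(1)})$ be the probability that the second pass then follows it too. For $\Theta$ to be almost surely continuous, it is necessary that $\Pi(x;u)=0$ for all $x$, and sufficient that $\Pi(x;u^{(1)})=0$ for all $x$. Neither condition is exact.

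This paper sharpens that theorem and then strengthens its conclusion. For every tree, two explicit series determine where $\Theta$ is atomic (Theorem 3.1) and where it is absolutely continuous with respect to its mean (Theorem 4.1). The principal results concern a property which lies between continuity and absolute continuity. A distribution on the line is a *Rajchman measure* if its characteristic function tends to zero at infinity; see Lyons (1995). By Wiener's theorem, continuity is the same statement with the limit replaced by a limit of averages of the squared modulus.

Suppose the tree is coded on the line by exponentially shrinking intervals, and the predictive distribution has a density. We show that $\Theta$ is a Rajchman measure exactly when the cells of level $n$ with mass above $\epsilon/n$ have vanishing total mass, for each $\epsilon>0$ (Theorem 6.1). We also find a function $\Delta_n$ of the urns along a path whose divergence almost everywhere is sufficient, and whose divergence in probability is necessary (Theorem 6.2). For the usual trees, with $\alpha_n$ balls of each color at level $n$, these conditions coincide. Such trees are thereby classified for every sequence $\alpha_n$ (Theorem 7.1). A new transition appears among the continuous singular distributions, at $\alpha_n=6/(k\pi^2n)$.

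Earlier conditions for continuity, singularity and absolute continuity are due to Kraft (1964), Dubins and Freedman (1967) and Métivier (1971). In particular, $\sum 1/\alpha_n<\infty$ is known to give a density. Accounts and further conditions are in Ferguson (1974), Lavine (1992), Ghosal and van der Vaart (2017, Chapter 3) and Kleijn (2025). The method of sections 3 and 4 is not new. It is the size-biasing of Kahane and Peyrière (1976), developed for general cascades by Waymire and Williams (1996). Those sections evaluate it explicitly for arbitrary urns.

Fourier decay has recently been studied for cascades with identically distributed splitting vectors. Chen, Han, Qiu and Wang (2025) and Cai et al. (2026) computed Fourier dimensions, in models which include the binary tree with the same symmetric urn at every node. Chen and Liu (2026) showed that decay fails when a single random split is shared by a whole level. We know of no earlier necessary and sufficient condition for decay when the urns vary. The transition found here occurs among measures of dimension zero, so the Fourier dimension does not detect it.

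Two classical devices are used in section 6. One is Dirichlet's approximation theorem, as applied to thin sets in Kahane and Salem (1963). The other is an exponential inequality combined with a union bound over frequencies, as in Kahane (1985) and Shmerkin and Suomala (2018).

Section 2 fixes notation. Sections 3 and 4 treat atoms and absolute continuity. Section 5 gives an almost sure bound on the fluctuations of the cell masses, which is applied to the characteristic function in section 6. Section 7 is about trees which depend only on the level, and section 8 contains some remarks.

## 2. Polya trees seen from one observation

Fix $k\ge1$. Let $E^*$ be the set of finite sequences from $E$, and let $|p|$ be the length of $p\in E^*$. Write $x|n$ for the first $n$ coordinates of $x\in E^N$, and $C_p$ for the set of $x$ which begin with $p$. We call $C_p$ a *cell* of level $|p|$.

A *Polya tree* assigns to each $p$ a vector $u(p)=(u(p)_0,\dots,u(p)_k)$ of nonnegative reals whose sum $|u(p)|$ is positive. Put $\pi_i(p)=u(p)_i/|u(p)|$. Let $W_p$, $p\in E^*$, be independent Dirichlet vectors with parameters $u(p)$, a coordinate with parameter zero being zero. Define $\Theta$ by

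$$\Theta(C_{x|n})=\prod_{l=1}^n w_l(x),\qquad w_l(x)=W_{x|(l-1)}(x_l).$$

By Theorem 4.2 of MSW, $\Theta$ has law $Q_u$. Its mean $m$ is the *predictive distribution*.

Let $T=\{p:m(C_p)>0\}$. Almost surely, $\Theta(C_p)>0$ exactly for $p\in T$. We consider only paths $x$ whose initial segments all lie in $T$, since the others form an $m$-null set. For $p\in T$, let $\Theta_p$ be $\Theta$ conditioned on $C_p$. It is determined by the $W_q$ with $q$ equal to or extending $p$, and its mean is $m(\cdot\mid C_p)$.

For $n\geq1$ set

$$a_n(x)=u(x|(n-1))_{x_n},\qquad s_n(x)=|u(x|(n-1))|,\qquad b_n(x)=s_n(x)-a_n(x).$$

For fixed $x$, the $w_n(x)$ are independent $\mathrm{Beta}(a_n,b_n)$ variables. Here $\mathrm{Beta}(a,0)$ is the point mass at 1.

Let $P^*$ be the joint law of $\Theta$ and one observation $X$ drawn from $\Theta$. A statement holds $P^*$-almost surely if and only if, for almost every $\Theta$, it holds at $\Theta$-almost every $x$. In particular, a fixed $m$-null set is almost surely $\Theta$-null. The conjugacy theorem of MSW (Theorem 4.3) gives the following.

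**Lemma 2.1.** Under $P^*$, $X$ has distribution $m$. Given $X=x$, the variables $w_n(x)$ are independent, and $w_n(x)$ is $\mathrm{Beta}(a_n+1,b_n)$.

We shall also need a zero-one law.

**Lemma 2.2.** Let $\mathcal L$ be a measurable class of finite measures on $E^N$ which is closed under finite sums, positive multiples and restriction to cells. Then $P[\Theta\in\mathcal L]$ is 0 or 1.

*Proof:* Write $\Theta=\sum\Theta(C_p)\Theta_p$, the sum being over $p\in T$ of length $n$. The coefficients are almost surely positive, so $\Theta\in\mathcal L$ if and only if all these $\Theta_p$ are in $\mathcal L$. The latter event does not involve the $W_q$ with $|q|<n$. Kolmogorov's zero-one law applies. □

Finally, recall Lévy's extension of the Borel–Cantelli lemma. If $Y_n$ is an adapted sequence with values in $[0,1]$, then almost surely $\sum Y_n$ and $\sum E[Y_n\mid\mathcal F_{n-1}]$ converge or diverge together.

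## 3. Atoms

The probability that the first two balls drawn from $u(p)$ have different colors is

$$d(p)=\frac{|u(p)|}{|u(p)|+1}\sum_{i\in E}\pi_i(p)(1-\pi_i(p)).$$

Let

$$A=\Big\{x:\sum_n d(x|n)<\infty\Big\}.$$

**Theorem 3.1.** For every Polya tree, the atomic part of $\Theta$ is almost surely its restriction to $A$. Consequently:

(a) $\Theta$ is almost surely continuous if $m(A)=0$, and almost surely has an atom if $m(A)>0$.

(b) $\Theta$ is almost surely discrete if and only if $m(A)=1$.

(c) The expected total mass of the atoms is $m(A)$.

*Proof:* We have $\Theta\{x\}=\prod_n w_n(x)$. Given $X=x$, the variables $1-w_n(x)$ are independent, lie in $[0,1)$, and have means $b_n/(s_n+1)$. Their sum converges almost surely if the sum of the means does, and diverges almost surely otherwise. Hence, $P^*$-almost surely,

$$\Theta\{X\}>0\iff\sum_n\frac{b_n(X)}{s_n(X)+1}<\infty.\tag{3.1}$$

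Under $m$, the $n$th term of this series has conditional mean $d(X|(n-1))$ given $X|(n-1)$. By Lévy's lemma, the series converges almost surely on $A$ and diverges almost surely off $A$. So, for almost every $\Theta$, the set of atoms agrees with $A$ up to a $\Theta$-null set. Parts (b) and (c) follow, and (a) follows with Lemma 2.2. □

Since $\Pi(x;u^{(1)})=\prod_n(a_n+1)/(s_n+1)$, the series in (3.1) diverges exactly when $\Pi(x;u^{(1)})=0$. Thus the sufficient condition of MSW becomes exact when "every $x$" is replaced by "$m$-almost every $x$". That much can also be extracted from their Lemma 5.2 and formula (5.4).

Two examples with $k=1$ show that neither of their conditions is exact as stated. If $u(p)=(2^{-|p|},2^{-|p|})$ for all $p$, then $\Pi(x;u)=0$ for all $x$, but $A=E^N$. If these urns are kept only along the path $z=(0,0,\dots)$ and all others are $(1,1)$, then $\Pi(z;u^{(1)})>0$, but $A=\{z\}$ is $m$-null.

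## 4. Absolute continuity

Define

$$e(p)=\sum_{i\in E}\frac{\pi_i(p)(1-\pi_i(p))}{u(p)_i+1},\qquad B=\Big\{x:\sum_n e(x|n)<\infty\Big\}.$$

**Theorem 4.1.** For every Polya tree, the restrictions of $\Theta$ and $m$ to $B$ are almost surely equivalent. For each fixed finite measure $\nu$, the restriction of $\Theta$ to $B^c$ is almost surely singular to $\nu$. In particular, $\Theta\ll m$ almost surely if and only if $m(B)=1$, and $\Theta\perp m$ almost surely if and only if $m(B)=0$.

*Proof:* Put $R_n(x)=w_n(x)s_n/a_n$ and

$$f_n(x)=\frac{\Theta(C_{x|n})}{m(C_{x|n})}=R_1(x)\cdots R_n(x),\qquad f=\limsup_n f_n.$$

By the martingale form of the Lebesgue decomposition, the absolutely continuous part of $\Theta$ has $m$-density $f$, and the singular part is the restriction of $\Theta$ to $\{f=\infty\}$.

Fix $x$. The $R_n(x)$ are independent and positive, with mean one. By Lemma 2.1, the law of $w_n(x)$ given $X=x$ has density $R_n(x)$ with respect to its prior law. Let $\rho_n=E\sqrt{R_n(x)}$. The theorem of Kakutani (1948) gives two cases. If $\prod\rho_n>0$, then $0<f(x)<\infty$ almost surely under both laws. If $\prod\rho_n=0$, then $f(x)=0$ almost surely under the prior, and $f(x)=\infty$ almost surely given $X=x$.

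Now $\rho_n=r(a_n)/r(s_n)$, where $r(y)=\Gamma(y+\frac12)/(\sqrt y\,\Gamma(y))$. The integral formula for the digamma function gives

$$(\log r)'(y)=\frac12\int_0^\infty e^{-yt}\tanh(t/4)\,dt.$$

The ratio of $\tanh(t/4)$ to $1-e^{-t}$ lies between two positive constants. So $(\log r)'(y)$ is comparable to $1/(y(y+1))$, uniformly in $y>0$. Therefore $-\log\rho_n$ is comparable to

$$\int_{a_n}^{s_n}\frac{dy}{y(y+1)}=-\log\Big(1-\frac{b_n}{s_n(a_n+1)}\Big).$$

Hence $\prod\rho_n>0$ if and only if $\sum b_n/(s_n(a_n+1))<\infty$. Under $m$, the $n$th term of this series has conditional mean $e(X|(n-1))$. By Lévy's lemma, the first case holds $m$-almost everywhere on $B$, and the second holds $m$-almost everywhere on $B^c$. This proves the assertions about $m$.

For general $\nu$, write $\nu=\nu_1+\nu_2$ with $\nu_1\ll m$ and $\nu_2\perp m$. The restriction of $\Theta$ to $B^c$ is singular to $m$, and so to $\nu_1$. The measure $\nu_2$ is carried by a fixed $m$-null set, which is almost surely $\Theta$-null. □

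**Corollary 4.1.** The image of $\Theta$ under $x\mapsto\sum x_n(k+1)^{-n}$ almost surely has a Lebesgue density if and only if

$$\sum_n\Big[\frac1{|u(x|n)|}+\sum_{i\in E}\Big(\pi_i(x|n)-\frac1{k+1}\Big)^2\Big]<\infty\quad\text{for $m$-almost every }x.$$

*Proof:* Let $\lambda$ be the uniform product measure on $E^N$. The image has a density exactly when $\Theta\ll\lambda$. By Theorem 4.1, this holds almost surely if and only if $m\ll\lambda$ and $m(B)=1$.

The criterion of Kabanov, Liptser and Shiryaev (1977) says that $m\ll\lambda$ if and only if $\sum_n\sum_i\big(\sqrt{\pi_i(x|n)}-(k+1)^{-1/2}\big)^2$ is finite $m$-almost everywhere. This series is comparable to the second part of the series displayed. Where it converges, each $\pi_i(x|n)$ tends to $1/(k+1)$, so $e(x|n)$ is eventually comparable to $1/(|u(x|n)|+1)$. □

## 5. The mass of a typical cell

Let $\Psi=\Gamma'/\Gamma$, and define

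$$h_n(x)=\Psi(s_n+1)-\Psi(a_n+1),\qquad v_n(x)=\Psi'(a_n+1)-\Psi'(s_n+1).$$

Put $H_n=h_1+\dots+h_n$ and $V_n=v_1+\dots+v_n$. These are nonrandom functions of $x|n$. Let

$$M_n(x)=\log\Theta(C_{x|n})+H_n(x),\qquad \Delta_n(x)=\frac{H_n(x)-\log n}{\sqrt{1+V_n(x)}}.$$

Then

$$\log\big(n\,\Theta(C_{x|n})\big)=M_n(x)-\Delta_n(x)\sqrt{1+V_n(x)}.\tag{5.1}$$

**Lemma 5.1.** Given $X=x$, the increments of $M_n(x)$ are independent. The $n$th has mean zero, variance $v_n<2$, and fourth moment at most $18v_n$. Moreover,

$$E^*[w_n(x)\mid X=x]\le e^{-v_n/4}.\tag{5.2}$$

*Proof:* Suppose $w$ is $\mathrm{Beta}(a+1,s-a)$. Differentiating $\log Ew^{-t}$ shows that the $r$th cumulant of $-\log w$ is

$$\kappa_r=r!\int_a^s\sum_{l\ge1}(y+l)^{-r-1}\,dy.\tag{5.3}$$

With $a=a_n$ and $s=s_n$, we have $\kappa_1=h_n$ and $\kappa_2=v_n\le\pi^2/6$. Also $\kappa_4\le12\kappa_2$, so the fourth central moment $\kappa_4+3\kappa_2^2$ is at most $18\kappa_2$. Finally, $\sum_l(y+l)^{-3}\le2/(y+1)$. Hence $\kappa_2\le4\log((s+1)/(a+1))=-4\log Ew$. □

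Thus, for each $n$, $M_n$ is of order at most $\sqrt{1+V_n}$ under $P^*$. We need this for a fixed realization of $\Theta$ and all large $n$ at once. It cannot be proved path by path, because along a typical path with $V_n\to\infty$ the ratio $M_n/\sqrt{V_n}$ is unbounded. Instead we average over many subtrees, by means of the next lemma.

**Lemma 5.2.** Let $Y_1,Y_2,\dots$ be independent random nondecreasing sequences with values in $[0,1]$. Let $\theta_i\ge0$ be summable constants. Then

$$E\sup_n\Big|\sum_i\theta_i\big(Y_i(n)-EY_i(n)\big)\Big|\le4\Big(\sum_i\theta_i^2\Big)^{1/2}.$$

*Proof:* It is enough to treat finitely many $i$. Given the $Y_i$, choose independent $U_i\in\{1,2,\dots,\infty\}$ such that $U_i\le n$ has conditional probability $Y_i(n)$. By Jensen's inequality and symmetrization, the left side is at most

$$2E\sup_n\Big|\sum_i\theta_i\sigma_i1\{U_i\le n\}\Big|,$$

where the $\sigma_i$ are independent random signs. Given the $U_i$, these sums are among the partial sums of the $\theta_i\sigma_i$ taken in order of increasing $U_i$. Doob's $L^2$ inequality completes the proof. □

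**Theorem 5.1.** For every Polya tree, almost surely,

$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \Theta\Big\{x:|M_n(x)|>K\sqrt{1+V_n(x)}\Big\}=0.$$

*Proof:* Let $V_\infty=\lim V_n$. By Lemma 5.1, $\sup_n|M_n|$ is finite $P^*$-almost surely on $\{V_\infty<\infty\}$. So only the set $\{V_\infty=\infty\}$ needs attention. Fix an integer $K\ge2$.

For $j\ge1$, let $\tau_j(x)$ be the first $n$ for which $V_n(x)\ge2^{j/2}$. The set $\{\tau_j<\infty\}$ is the disjoint union of the cells $C_p$, $p\in L_j$, where $L_j$ consists of the sequences $x|\tau_j(x)$. Let $\mathcal G_j$ be generated by the masses $\Theta(C_p)$, $p\in L_j$. The families of vectors $W_q$ in the subtrees rooted at the different $p\in L_j$ are independent of each other and of $\mathcal G_j$. By (5.2),

$$E\sum_{p\in L_j}\Theta(C_p)^2=E^*\big[\Theta(C_{X|\tau_j});\ \tau_j<\infty\big]\le\exp(-2^{j/2}/4).\tag{5.4}$$

Define the random set

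$$D_j=\big\{x:|M_n-M_{\tau_j}|>K2^{j/2}\text{ for some }n\ge\tau_j\text{ with }V_n<2^{j+1}\big\}.$$

Kolmogorov's inequality gives $P^*[X\in D_j\mid X=x]\le2/K^2$. So, for $p\in L_j$ and a nonrandom Borel set $S$,

$$E\big[\Theta(C_p)\,\Theta_p(D_j\cap S)\big]\le2K^{-2}m(C_p\cap S).$$

The set $D_j\cap C_p$ depends only on the subtree at $p$, so the two factors on the left are independent. Dividing by $m(C_p)$ gives $E\Theta_p(D_j\cap S)\le2K^{-2}E\Theta_p(S)$. Hence, for $S\subset\{\tau_j<\infty\}$,

$$E[\Theta(D_j\cap S)\mid\mathcal G_j]\le2K^{-2}E[\Theta(S)\mid\mathcal G_j].\tag{5.5}$$

We apply this to $S_{n,j}=\{2^j\le V_n<2^{j+1}\}$. Let

$$\epsilon_j=\sup_n\big|\Theta(D_j\cap S_{n,j})-E[\Theta(D_j\cap S_{n,j})\mid\mathcal G_j]\big|+\sup_n\big|\Theta(S_{n,j})-E[\Theta(S_{n,j})\mid\mathcal G_j]\big|.$$

The set $S_{n,j}$ is the difference of $\{V_n\ge2^j\}$ and $\{V_n\ge2^{j+1}\}$. Both of these increase with $n$ and lie in $\{\tau_j<\infty\}$. Use Lemma 5.2 conditionally on $\mathcal G_j$, with weights $\Theta(C_p)$, $p\in L_j$, for each of the four sequences

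$$\Theta_p\{V_n\ge2^i\},\qquad\Theta_p(D_j\cap\{V_n\ge2^i\}),\qquad i=j,\ j+1.$$

Together with (5.4), it gives $E\epsilon_j\le16\exp(-2^{j/2}/8)$. So $\sum\epsilon_j<\infty$ almost surely. By (5.5), for all $n$ and $j$,

$$\Theta(D_j\cap S_{n,j})\le2K^{-2}\Theta(S_{n,j})+\epsilon_j.\tag{5.6}$$

It remains to control $M_{\tau_j}$. Since $V_{\tau_j}\le2^{j/2}+2$, Chebyshev's inequality gives

$$P^*\big[\tau_j<\infty,\ |M_{\tau_j}|>2^{j/2}\big]\le2^{-j}(2^{j/2}+2).$$

These bounds are summable. Let $N_J$ be the set of $x$ for which this event occurs for some $j\ge J$. Then $\Theta(N_J)\downarrow0$ almost surely.

If $j\ge J$ and $x\in S_{n,j}\setminus(D_j\cup N_J)$, then

$$|M_n|\le(K+1)2^{j/2}\le(K+1)\sqrt{V_n}.$$

Also, $\Theta\{V_\infty=\infty,\ V_n<2^J\}\to0$ as $n\to\infty$. For fixed $n$ the sets $S_{n,j}$ are disjoint, so summing (5.6) over $j\ge J$ yields

$$\limsup_n\Theta\big\{V_\infty=\infty,\ |M_n|>(K+1)\sqrt{1+V_n}\big\}\le2K^{-2}+\sum_{j\ge J}\epsilon_j+\Theta(N_J).$$

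Let $J\to\infty$, and then let $K\to\infty$. □

In the opposite direction, an estimate under $P^*$ will be enough.

**Lemma 5.3.** For each $K\ge1$ there are positive constants $\epsilon$ and $\delta$ such that, whenever $\Delta_n(x)\le K$,

$$P^*\big[n\,\Theta(C_{x|n})>\epsilon\mid X=x\big]\ge\delta.$$

*Proof:* By Lemma 5.1 and the Cauchy–Schwarz inequality, the third absolute moment of the $l$th increment of $M_n$ is at most $5v_l$. Let $\Phi$ be the standard normal distribution function. By the Berry–Esseen theorem there is a number $\bar V\ge1$, depending only on $K$, such that $V_n\ge\bar V$ implies

$$P^*\big[M_n\ge2K\sqrt{V_n}\mid X=x\big]\ge\tfrac12(1-\Phi(2K)).$$

On this event the right side of (5.1) is nonnegative.

If $V_n<\bar V$, then $M_n\ge-2\sqrt{\bar V}$ with conditional probability at least $3/4$. On this event the right side of (5.1) is at least $-(K+2)\sqrt{1+\bar V}$. □

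## 6. Decay of the characteristic function

We now transfer $\Theta$ to the real line.

**Definition.** A Borel map $\psi:E^N\to\mathbb R$ is a *regular coding* for $u$ if there are closed intervals $J_p$, possibly unbounded, such that:

(i) intervals of the same level have disjoint interiors;

(ii) for $m$-almost every $x$, $\psi(x)\in J_{x|n}$ for all $n$, and $\limsup_n n^{-1}\log|J_{x|n}|<0$;

(iii) the predictive distribution $m\psi^{-1}$ has a Lebesgue density $g$.

The coding $x\mapsto\sum x_n(k+1)^{-n}$ of MSW is regular whenever (iii) holds.

Another example is the quantile construction of Lavine (1992). Suppose each urn has equal numbers of all colors. Let $G$ be any distribution function with a density $g$, and put $\psi(x)=G^{-1}(\sum x_n(k+1)^{-n})$. Take the $J_p$ to be the intervals between successive quantiles. By Lebesgue's differentiation theorem, $|J_{x|n}|\sim(k+1)^{-n}/g(\psi(x))$ for $m$-almost every $x$. So this coding is regular.

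Under a regular coding, $\psi(x)$ lies in the interior of every $J_{x|n}$ for $m$-almost every $x$. This has two consequences. First, given $X\in C_p$, the density of $\psi(X)$ is $g$ restricted to $J_p$ and normalized. Second, $\psi$ is one-to-one on a set of full $m$-measure. Since $\Theta\psi^{-1}$ is almost surely carried by $\{g>0\}$, it follows that Theorems 3.1 and 4.1 describe its atoms and its decomposition with respect to Lebesgue measure.

Write

$$\varphi(t)=\int e^{it\psi(x)}\,\Theta(dx),\qquad\Lambda_n(\epsilon)=\Theta\{x:\Theta(C_{x|n})>\epsilon/n\}.$$

**Theorem 6.1.** Let $\psi$ be a regular coding for $u$. With probability one, the following are equivalent:

(a) $\varphi(t)\to0$ as $|t|\to\infty$.

(b) $\Lambda_n(\epsilon)\to0$ as $n\to\infty$, for every $\epsilon>0$.

The probability that they hold is 0 or 1.

*Proof:* (a) $\Rightarrow$ (b). Almost surely, the properties in (ii) hold at $\Theta$-almost every $x$. Fix such a $\Theta$. Suppose that (a) holds, but that $\Lambda_n(\epsilon)\ge2\delta$ for infinitely many $n$, where $\epsilon,\delta>0$.

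By (ii), there is $\beta>0$ such that $\Theta\{x:|J_{x|n}|>e^{-\beta n}\}\le\delta$ for all large $n$. So, for infinitely many $n$, there is a family of cells of level $n$ with total mass at least $\delta$, each having mass above $\epsilon/n$ and an interval of length at most $e^{-\beta n}$.

Choose $\eta>0$ so small that $\eta\epsilon\le\delta$ and that $R=\lfloor e^{\beta/(2\eta)}\rfloor$ satisfies $R\ge5$ and $4/R<\eta\epsilon/2$. Select $\lfloor\eta n\rfloor$ cells of the family, or all of them if there are fewer. For large $n$, the selected cells have total mass at least $\eta\epsilon/2$.

Take a point $y_l$ in the interval of each selected cell, and let $\|\cdot\|$ denote distance to the nearest integer. By Dirichlet's theorem on simultaneous approximation, there is an integer $q$ such that

$$1\le q\le R^{\lfloor\eta n\rfloor}\le e^{\beta n/2},\qquad\|qny_l\|\le1/R\ \text{ for all }l.$$

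Put $t_n=qn$. At $\Theta$-almost every point of the selected cells,

$$\|t_n\psi(x)\|\le1/R+ne^{-\beta n/2},$$

which is at most $2/R$ for large $n$. Thus, along a sequence with $t_n\to\infty$,

$$\Theta\{x:\|t_n\psi(x)\|\le2/R\}\ge\eta\epsilon/2.$$

On the other hand, (a) gives $\varphi(2\pi rt_n)\to0$ for every integer $r\ne0$. So the $\Theta$-distribution of $t_n\psi$ modulo 1 converges to the uniform distribution. The left side above therefore tends to $4/R<\eta\epsilon/2$, a contradiction.

(b) $\Rightarrow$ (a). Fix $\delta>0$. Put $F=(k+1)^3$, and choose $\epsilon>0$ such that $\delta^2/(2\epsilon)>\log F$. We shall show that, almost surely,

$$\limsup_{|t|\to\infty}|\varphi(t)|\le5\delta+\limsup_n\Lambda_n(\epsilon).\tag{6.1}$$

Taking $\delta=1,\frac12,\frac13,\dots$ then gives the implication.

Call $p\in T$ of length $n$ *good* if

- $J_p\subset[-n,n]$;
- $|J_p|\ge(k+1)^{-2n}$;
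- the normalized restriction of $g$ to $J_p$ is within $L^1$ distance $\delta$ of the uniform density on $J_p$.

For $m$-almost every $x$, the sequence $x|n$ is good for all large $n$. The first requirement follows from (ii), and the third from Lebesgue's differentiation theorem. As for the second, the intervals of level $n$ which violate it have total length at most $(k+1)^{-n}$. So the points lying in such intervals for infinitely many $n$ form a Lebesgue null set, and (iii) applies. It follows that

$$\omega_n=\Theta\{x:x|n\text{ is not good}\}\to0\quad\text{almost surely}.$$

Let $I_n=\{t:F^n\le|t|\le F^{n+1}\}$, and let $\varphi_p(t)=\int e^{it\psi}\,d\Theta_p$. For good $p$ of length $n$ and $t\in I_n$,

$$|E\varphi_p(t)|\le\delta+\frac2{|t|\,|J_p|}\le\delta+2(k+1)^{-n}.\tag{6.2}$$

Let $\mathcal P_n$ be the random set of good $p$ of length $n$ with $\Theta(C_p)\le\epsilon/n$, and put

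$$Z_n(t)=\sum_{p\in\mathcal P_n}\Theta(C_p)\big(\varphi_p(t)-E\varphi_p(t)\big).$$

Condition on the $W_q$ with $|q|<n$. The set $\mathcal P_n$ and the weights $\Theta(C_p)$ are then fixed, and the summands are independent and centered. The squared weights sum to at most $\epsilon/n$. Hoeffding's inequality, applied to the real and imaginary parts, gives

$$P[|Z_n(t)|>2\delta]\le4\exp\big(-\delta^2n/(2\epsilon)\big).$$

Because $J_p\subset[-n,n]$, the function $Z_n$ is Lipschitz with constant $2n$. Choose a grid in $I_n$ of mesh at most $\delta/n$ with $O(nF^n)$ points. By the choice of $\epsilon$, the probabilities that $|Z_n|$ exceeds $2\delta$ somewhere on the grid are summable in $n$. Hence, almost surely, $\sup_{I_n}|Z_n|\le4\delta$ for all large $n$.

The cells of level $n$ outside $\mathcal P_n$ have total mass at most $\omega_n+\Lambda_n(\epsilon)$. With (6.2), this gives

$$\sup_{t\in I_n}|\varphi(t)|\le5\delta+2(k+1)^{-n}+\omega_n+\Lambda_n(\epsilon)$$

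for all large $n$, which proves (6.1).

For the last assertion, recall that finite sums of exponentials $e^{ity}$ are dense in $L^1(\mu)$ for every finite measure $\mu$ on the line. So a measure dominated by a Rajchman measure is again a Rajchman measure. Lemma 2.2 therefore applies to the class of measures whose image under $\psi$ is a Rajchman measure. □

The results of section 5 translate (b) into conditions on the urns.

**Theorem 6.2.** Let $\psi$ be a regular coding for $u$.

(a) If $\Delta_n(x)\to\infty$ for $m$-almost every $x$, then $\Theta\psi^{-1}$ is almost surely a Rajchman measure.

(b) If $\Delta_n$ does not tend to infinity in $m$-probability, then $\Theta\psi^{-1}$ is almost surely not a Rajchman measure.

*Proof:* (a) Let $0<\epsilon<1$ and $K>0$. By (5.1),

$$\Lambda_n(\epsilon)\le\Theta\big\{|M_n|>K\sqrt{1+V_n}\big\}+\Theta\{\Delta_n<K+\log(1/\epsilon)\}.$$

Almost surely, $\Delta_n\to\infty$ at $\Theta$-almost every point, so the last term tends to zero. Let $K\to\infty$ and use Theorem 5.1 to get $\Lambda_n(\epsilon)\to0$. Now apply Theorem 6.1.

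(b) There is $K\ge1$ such that $\limsup_n m\{\Delta_n\le K\}>0$. With $\epsilon$ and $\delta$ as in Lemma 5.3,

$$E\Lambda_n(\epsilon)=P^*\big[n\,\Theta(C_{X|n})>\epsilon\big]\ge\delta\,m\{\Delta_n\le K\}.$$

By bounded convergence, the event $\Lambda_n(\epsilon)\to0$ has probability less than one. By Theorem 6.1, the Rajchman property has probability zero. □

## 7. Trees which depend only on the level

Let $\alpha_1,\alpha_2,\dots$ be arbitrary positive numbers, and let $u(p)=(\alpha_n,\dots,\alpha_n)$ when $|p|=n-1$. Let $G$ be any distribution on the line which has a density. Write $\bar\Theta$ for the image of $\Theta$ under the quantile coding of section 6, so that $\bar\Theta$ has mean $G$. The quantities of section 5 no longer depend on $x$:

$$H_n=\sum_{l\le n}\big[\Psi((k+1)\alpha_l+1)-\Psi(\alpha_l+1)\big],\qquad V_n=\sum_{l\le n}\big[\Psi'(\alpha_l+1)-\Psi'((k+1)\alpha_l+1)\big].$$

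**Theorem 7.1.** Each of the following statements holds with probability one.

(a) $\bar\Theta$ is discrete if $\sum\alpha_n<\infty$, and continuous otherwise.

(b) $\bar\Theta$ is a Rajchman measure if

$$\frac{H_n-\log n}{\sqrt{1+V_n}}\to\infty,$$

and is not one otherwise.

(c) $\bar\Theta$ is absolutely continuous if $\sum1/\alpha_n<\infty$, and singular otherwise.

*Proof:* For $|p|=n-1$,

$$d(p)=\frac{k\alpha_n}{(k+1)\alpha_n+1},\qquad e(p)=\frac{k}{(k+1)(\alpha_n+1)}.$$

So $A$ is all of $E^N$ if $\sum\alpha_n<\infty$ and is empty otherwise. Likewise, $B$ is all of $E^N$ if $\sum1/\alpha_n<\infty$ and is empty otherwise. Parts (a) and (c) follow from Theorems 3.1 and 4.1. Since $\Delta_n$ is constant in $x$, the two cases of Theorem 6.2 are exhaustive, which gives (b). □

**Corollary 7.1.** Let $c_k=6/(k\pi^2)$. For each of the two families below, $\bar\Theta$ is almost surely continuous and singular.

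(a) If $\alpha_n=c/n$ with $c>0$, then $\bar\Theta$ is almost surely a Rajchman measure for $c>c_k$, and almost surely not one for $c\le c_k$.

(b) If $\alpha_n=(c_k/n)\big(1+(\log(n+1))^{-\gamma}\big)$ with $\gamma>0$, then $\bar\Theta$ is almost surely a Rajchman measure for $\gamma<1/2$, and almost surely not one for $\gamma\ge1/2$.

*Proof:* In both families $\sum\alpha_n$ and $\sum1/\alpha_n$ diverge, while $\sum\alpha_n^2$ converges. By (5.3),

$$h_n=k\zeta(2)\alpha_n+O(\alpha_n^2),\qquad v_n=2k\zeta(3)\alpha_n+O(\alpha_n^2).$$

So $V_n$ is comparable to $\log n$. Note that $k\zeta(2)=1/c_k$.

In (a), $H_n-\log n=(c/c_k-1)\log n+O(1)$. In (b), $H_n-\log n$ is asymptotic to $(\log n)^{1-\gamma}/(1-\gamma)$ if $\gamma<1$, and is $O(\log\log n)$ otherwise. Apply Theorem 7.1. □

## 8. Remarks

Let $G$ be uniform on $[0,1]$. For the trees of Corollary 7.1, $E^*[-\log\Theta(C_{X|n})]=H_n=O(\log n)$. By Fatou's lemma, the lower local dimension of $\bar\Theta$ is zero almost everywhere. Thus, on both sides of the threshold, $\bar\Theta$ is carried by a set of Hausdorff dimension zero, and its characteristic function does not decay like a power of $t$.

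Some assumption on the predictive distribution is needed in section 6. Take $k=1$, the binary coding, and $u(p)=(1,2)$ for all $p$. Then $\Delta_n\to\infty$ everywhere. But the predictive distribution is invariant under doubling modulo 1 and is not Lebesgue measure, so it is not a Rajchman measure. By bounded convergence and the zero-one law, almost surely $\Theta\psi^{-1}$ is not one either.

For trees whose urns vary within a level, Theorem 6.1 remains exact, but it is a condition on the realized masses. Theorem 6.2 leaves undecided those trees for which $\Delta_n$ tends to infinity in probability but not almost everywhere. We have not found a condition on the urns alone which settles them.
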